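# Approximate minimum cost flows on lossy hypergraphs in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study capacitated minimum cost flows on directed hypergraphs whose multipliers are at least 1, which includes all integer multipliers. Demands and costs are nonnegative, and the nonzero data, their inverses and $1/\varepsilon$ are polynomially bounded. For a hypergraph of size $N$ we give a deterministic algorithm that uses $N^{1+o(1)}\varepsilon^{-2}$ arithmetic operations. Its flow satisfies the conservation constraints exactly, and exceeds the capacities and the optimal cost by a factor of at most $1+\varepsilon$. To our knowledge, no subquadratic bound was known for sparse instances, even with unit multipliers and constant $\varepsilon$. The proof reduces hyperflows to network flows with side constraints, in such a way that relative errors in the side constraints are amplified only logarithmically. We then show that polynomially bounded network flow problems with any number of linear side constraints, of any sign pattern, can be solved in the same time, up to relative error $\varepsilon$ and a polynomially small additive error in those constraints.

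*Keywords:* Hyperflows; Leontief flows; Side constraints; Approximation schemes

## 1. Introduction

A hyperarc consumes prescribed amounts of flow at several nodes in order to deliver one unit at another node. Flows on hypergraphs therefore describe assembly processes, Leontief substitution systems and the solutions of dynamic programs. Cambini, Gallo and Scutellà [3] studied the capacitated minimum cost problem, with the aim of carrying the methods of network optimization over to it. They represent a basis by a spanning hypertree, which is handled by labelling, and a root matrix, which is handled by linear algebra. They also note that the problem contains all bounded linear programs. This leaves the question of which hyperflow problems can be solved about as fast as network problems.

The natural candidates have nonnegative demands and hyperarcs that do not create flow. Without capacities, these are the gainfree problems of Jeroslow, Martin, Rardin and Wang [14]. If the multipliers are at least 1 and the costs are nonnegative, the uncapacitated problem is solved in nearly linear time by Knuth's extension of Dijkstra's algorithm [11,17].

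With capacities, the bounds known to us are at least quadratic in the size $N$ of a sparse instance. Multiplicative weights [12] give $\tilde O(mN\varepsilon^{-2})$ time for $m$ hyperarcs, and general linear programming takes matrix multiplication time [8,22]. Almost linear bounds are known for three special cases, by different methods:

- ordinary network flows, solved exactly [2,7];
- packing linear programs, solved approximately [1,21];
- directed multicommodity flows, solved approximately [5].

For lossy generalized flows, in which each tail is a single node, the high accuracy algorithms of [9,15] have exponent $3/2$ on sparse graphs.

We prove that the capacitated problem with multipliers at least 1, nonnegative demands and costs, and polynomially bounded data can be approximated in $N^{1+o(1)}\varepsilon^{-2}$ operations. Conservation holds exactly, while capacities and cost are met within a factor $1+\varepsilon$. The hypergraph may have directed cycles, and the bound does not depend on the length of its hyperpaths.

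That length is the main difficulty. If each conservation constraint is relaxed by a factor $1+\delta$, a path of $n$ arcs can multiply the flow by $(1+\delta)^n$. We therefore let one tail of each hyperarc be supplied by an exactly conserved network flow, and we relax only the remaining requirements. For a suitable choice of tails, errors are then compounded essentially $O(\log N)$ times. This choice is needed only in the analysis. It is a weighted form of the heavy path decomposition of Sleator and Tarjan [20], and is related to the use of the dimension of derivation trees in [10].

The resulting network problem has up to $\Theta(N)$ side constraints, of mixed signs. We solve it with the dynamic minimum ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [6]. The scheme of descending along such cycles is due to [7], and steep penalties are standard for packing problems [12,21]. What we add is a penalty for which the two can be combined: it has a stable gradient, and its approximately stationary points are approximately feasible.

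Section 2 states the problem and the main theorem. Section 3 introduces spine flows and bounds the amplification of errors. Section 4 treats network flows with side constraints, and can be read independently. Section 5 gives the hyperflow algorithm, and Section 6 discusses special cases.

## 2. The lossy minimum cost hyperflow problem

Let $\mathscr H=(V,E)$ be a directed hypergraph with $n$ nodes and $m$ hyperarcs. A hyperarc $e$ has a tail $T_e\subseteq V$ and a head $h_e\in V\setminus T_e$. The tail may be empty, or the head may be missing. Each $v\in T_e$ has a multiplier $\mu_v(e)>0$. Column $e$ of the incidence matrix $A$ has the entry $1$ in row $h_e$ and the entry $-\mu_v(e)$ in each row $v\in T_e$. Given demands $b$, costs $c$ and capacities $u$, the problem is

$$z^*=\min\{cf:\ Af=b,\ 0\le f\le u\}. \tag{P}$$

We call $\mathscr H$ *lossy* if all its multipliers are at least 1. A set of hyperarcs is *cycle-free* if the nodes can be ordered so that the tail of each hyperarc precedes its head.

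Throughout, $N$ is an upper bound on the size of the instance; here $N\ge n+\sum_e(|T_e|+1)$. A positive number is *moderate* if both it and its inverse are $N^{O(1)}$. We count arithmetic operations and comparisons at unit cost. A scalar added to a vector is added to each component.

In Sections 2, 3 and 5 we make the following assumption.

**Assumption A.** $\mathscr H$ is lossy, $b\ge0$ and $c\ge0$. The multipliers, the capacities, and the nonzero demands and costs lie in $[1/U,U]$, where $U$ is moderate.

**Theorem 2.1.** *Under Assumption A, let $\varepsilon\le1$ be moderate. There is a deterministic algorithm which, in $N^{1+o(1)}\varepsilon^{-2}$ operations, either correctly reports that (P) is infeasible, or returns a vector $f$ with cycle-free support such that*

$$Af=b,\qquad 0\le f\le(1+\varepsilon)u,\qquad cf\le(1+\varepsilon)z^*.$$

Here $z^*=+\infty$ if (P) is infeasible. The vector $f/(1+\varepsilon)$ respects the capacities, costs at most $z^*$, and meets exactly the fraction $1/(1+\varepsilon)$ of every demand. The proof is completed in Section 5.

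### 2.1. Hypertree flows

A solution of $Af=b$, $f\ge0$ is a *hypertree flow* if its support is cycle-free, contains no headless hyperarc, and contains exactly one hyperarc entering each node that it touches. The following fact is essentially contained in [14] and [3, Theorem 5.4]. We include a proof for completeness.

**Lemma 2.1.** *If $Af=b$ and $f\ge0$, then $f\ge\sum_i\lambda_if_i$ for some convex combination of hypertree flows $f_i$. Every positive component of a hypertree flow is at least $1/U$.*

**Proof.** The vector $f$ is a convex combination of vertices of $\{f\ge0:Af=b\}$ plus a nonnegative vector. It suffices to show that each vertex $f'$ is a hypertree flow.

Since $b\ge0$, every node touched by the support of $f'$ has an entering hyperarc in the support. The columns of the support are linearly independent, so there are no more of them than touched nodes. Thus each touched node has exactly one entering hyperarc, no hyperarc is headless, and the incidence matrix of the support is square and nonsingular.

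Suppose that $v_1,e_1,v_2,\dots,e_q,v_1$ is a simple directed cycle in the support. Conservation at $v_i$ gives $f'(e_{i-1})\ge\mu_{v_i}(e_i)f'(e_i)\ge f'(e_i)$, with indices modulo $q$. Equality must hold throughout. Hence the only nonzero entries in row $v_i$ of the support matrix are $+1$ at $e_{i-1}$ and $-1$ at $e_i$. These rows sum to zero, a contradiction.

Finally, in a hypertree flow the flow entering a touched node $v$ is at least $b(v)$. It is also at least the flow of every hyperarc with $v$ in its tail. One of these quantities is positive, so the bound $1/U$ follows by induction in reverse topological order. □

### 2.2. Binary tails

By Lemma 2.1, headless hyperarcs can be deleted without changing $z^*$. We may also assume that $|T_e|\le2$. Indeed, let $T_e=\{v_1,\dots,v_q\}$ with $q>2$. Introduce new nodes $w_2,\dots,w_{q-1}$, and replace $e$ by

$$(\{v_1,v_2\},w_2),\quad(\{w_2,v_3\},w_3),\quad\dots,\quad(\{w_{q-1},v_q\},h_e).$$

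The old nodes keep their multipliers. The new nodes have multiplier 1 and demand 0. All these hyperarcs have capacity $u(e)$, the last has cost $c(e)$, and the others have cost 0. Conservation forces them to carry equal flows. The problem is therefore unchanged, and its size grows by a constant factor.

## 3. Spine flows

### 3.1. Spine arcs and side demands

Add a node $o$ to $V$. With a tailless hyperarc $e$ we associate one *spine arc*, from $o$ to $h_e$. With any other hyperarc $e$ we associate a spine arc $(e,v)$ from $v$ to $h_e$ for each $v\in T_e$.

Given values $g\ge0$ on the spine arcs, let $f_g(e)$ be their sum over the spine arcs of $e$. The hyperarc $e$ needs $\mu_v(e)f_g(e)$ units at $v\in T_e$, and its spine arc takes $g(e,v)$ of them. The remainder is the *side demand*

$$s_g(e,v)=\mu_v(e)f_g(e)-g(e,v)=(\mu_v(e)-1)\,g(e,v)+\mu_v(e)\,g(e,v').$$

Here $v'$ is the other node of $T_e$, and the last term is absent if there is none. Since $\mathscr H$ is lossy, this linear form has nonnegative coefficients.

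For $\delta\ge0$, we call $g$ a *$\delta$-spine flow* if

$$\sum_{e:\,h_e=v}f_g(e)-\sum_{e:\,v\in T_e}\bigl[g(e,v)+(1+\delta)s_g(e,v)\bigr]=b(v)\qquad\forall v\in V. \tag{3.1}$$

For $\delta=0$ this says that $Af_g=b$. For $\delta>0$, every side demand is served with a margin. We show that the margin requires little extra flow.

### 3.2. The price of a margin

**Lemma 3.1.** *Let $f$ be a hypertree flow, $0\le\delta\le1/2$, and $L$ a positive integer. There is a $\delta$-spine flow $g$ with*

$$f_g\le(1+\delta)^Lf+3(3/4)^L\,U\|f\|_1^2.$$

**Proof.** Restrict attention to the nodes touched by $f$, and identify each node $v$ with its entering hyperarc $e_v$. Let $M_{yv}=\mu_y(e_v)$ for $y\in T_{e_v}$, and $M_{yv}=0$ otherwise. Then $f=b+Mf$, and $M$ is strictly triangular in a topological order. Define the row vector $w$ by $w=\mathbf 1+wM$. Thus $w_v$ is the total flow needed to deliver one unit at $v$, and $wb=\|f\|_1$.

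For each $v$ with $T_{e_v}\neq\emptyset$, choose a node $j(v)\in T_{e_v}$ with the largest value of $w$. Let $J$ have the entry 1 in the positions $(j(v),v)$ and zeros elsewhere. Put

$$S=M-J\ge0,\qquad K=(I-J)^{-1}\ge0.$$

The solution of $f^\delta=b+Jf^\delta+(1+\delta)Sf^\delta$ is the finite sum

$$f^\delta=\sum_{i\ge0}(1+\delta)^iK(SK)^ib, \tag{3.2}$$

and $f^0=f$. Place the value $f^\delta(v)$ on the spine arc $(e_v,j(v))$, or on the only spine arc of $e_v$ if $e_v$ is tailless. This gives a $\delta$-spine flow with $f_g=f^\delta$.

To bound the terms of (3.2), let $\sigma$ be the row vector with $\sigma_v=w_v^2$. If $e_v$ has a tail, then $w_v=1+w_{j(v)}+(wS)_v$. By the choice of $j(v)$,

$$\sigma_v\ \ge\ 1+\sigma_{j(v)}+2w_{j(v)}(wS)_v\ \ge\ 1+\sigma_{j(v)}+2(\sigma S)_v.$$

If $e_v$ is tailless, then $\sigma_v=1$. Hence $\sigma(I-J)\ge\mathbf 1+2\sigma S$. Multiplying by $K$ on the right gives

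$$\mathbf 1K\le\sigma,\qquad \sigma SK\le\sigma/2.$$

It follows that $\|K(SK)^ib\|_1\le2^{-i}\sigma b$. Since the nonzero demands are at least $1/U$, we also have $\sigma b\le U(wb)^2=U\|f\|_1^2$.

The terms of (3.2) with $i\le L$ sum to at most $(1+\delta)^Lf$. The others have total norm at most $\sum_{i>L}(3/4)^iU\|f\|_1^2=3(3/4)^LU\|f\|_1^2$. □

A hypertree flow may be exponentially large, but such flows have little weight in a feasible solution.

**Theorem 3.1.** *Let $\varepsilon\le1/4$ and $\eta$ be moderate. One can compute $\delta\le\varepsilon$, with $\delta=\Omega(\varepsilon/\log N)$, such that for every feasible solution $f$ of (P) there is a $\delta$-spine flow $g$ with*

$$f_g\le(1+4\varepsilon)f+\eta.$$

**Proof.** Let $L=O(\log N)$ be the least positive integer with $3(3/4)^LU(mU/\varepsilon)^2\le\eta$, and let $\delta=\varepsilon/L$. Write $f\ge\sum_i\lambda_if_i$ as in Lemma 2.1. Since $\|f\|_1\le mU$, the flows with $\|f_i\|_1>mU/\varepsilon$ have total weight at most $\varepsilon$. Discard them and normalize the remaining weights.

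Apply Lemma 3.1 to each remaining flow, and take the corresponding convex combination. It satisfies (3.1), and

$$f_g\le\frac{(1+\delta)^L}{1-\varepsilon}f+\eta\le\frac{e^{\varepsilon}}{1-\varepsilon}f+\eta\le(1+4\varepsilon)f+\eta.\qquad\square$$

## 4. Network flows with side constraints

In this section we work on an ordinary network of size $O(N)$, and $m$ denotes its number of arcs. A *flow* is a nonnegative vector that satisfies the conservation constraints for given node demands. A *circulation* is a vector, of arbitrary signs, that satisfies them for zero demands. For positive arc lengths $\ell$, let $\|\Delta\|_\ell=\sum_a\ell_a|\Delta_a|$.

### 4.1. Minimum ratio cycles

We use the fully dynamic minimum ratio cycle structure of [6], together with the maintenance of the flow by dynamic trees described in [6,7]. A change of length or gradient amounts to deleting and reinserting an arc.

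**Theorem 4.1** (Chen et al. [6]). *There is a deterministic data structure, with an approximation parameter $\kappa=N^{-o(1)}\le1$, that stores a flow $x$, lengths $\ell>0$, gradients $\gamma$ and a number $\theta>0$. It supports two operations.*

- *Update$(a)$ reads $x_a$, and replaces $\ell_a$ and $\gamma_a$ by new values.*
- *Step either certifies that $\gamma\Delta\ge-\frac18\|\Delta\|_\ell$ for every circulation $\Delta$, or adds to $x$ a circulation $\Delta$ with $\gamma\Delta=-\kappa\theta/8$ and $\|\Delta\|_\ell\le\theta$. In the second case it returns a list of arcs. The list contains every arc $a$ whose flow has changed by more than $\theta/\ell_a$ since its last update.*

*Suppose that $\theta$ and the lengths are moderate, that the gradients and the number of operations are polynomially bounded, and that listed arcs are updated before the next step. Then the initialization, $s$ steps, $O(1)$ updates per listed arc, and the output of $x$ take $(N+s)N^{o(1)}$ time in total.*

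### 4.2. Paired arcs

We first consider an uncapacitated network with at most $m$ side constraints

$$r_j(x)\le d_j(x).$$

Let $\Lambda\ge2$ and $\varepsilon\le1$ be moderate. Each of the functions $r_j,d_j$ is either a constant $\alpha'$ or has the form $\alpha x_a+\alpha'$, where $0\le\alpha\le\Lambda$ and $1/\Lambda\le\alpha'\le\Lambda$. No arc occurs in two of these functions. Two arcs in the same constraint are *partners*.

We are given a flow $x^0$ with components in $[1/\Lambda,\Lambda]$. A *witness* is a flow $x^*$ with components in $[1/\Lambda,\Lambda]$ such that $(1+\varepsilon)r_j(x^*)\le d_j(x^*)$ for all $j$.

For an integer $k\ge1$ and a number $t>0$, define on positive vectors

$$\rho_j=r_j/d_j,\qquad \varphi_j=r_j\rho_j^{\,k},\qquad \Phi_k=\sum_j\varphi_j,$$

$$F(x)=t\,\Phi_k(x)+\sum_a\psi(x_a),\qquad\text{where }\ \psi(y)=-\ln y+\frac1{\Lambda y}+\frac y\Lambda.$$

The length of an arc is $\ell_a(x)=\ell'_a+\ell''_a$, where

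$$\ell'_a=\frac1{x_a}+\frac1{\Lambda x_a^2},\qquad
\ell''_a=\begin{cases}t\alpha\rho_j^{\,k}&\text{if $a$ occurs in $r_j$ with coefficient $\alpha$,}\\ t\alpha\rho_j^{\,k+1}&\text{if $a$ occurs in $d_j$ with coefficient $\alpha$,}\\0&\text{otherwise.}\end{cases}$$

The gradient $\gamma(x)$ of $F$ is then

$$\gamma_a(x)=\frac1\Lambda-\ell'_a+\begin{cases}(k+1)\,\ell''_a&\text{if $a$ occurs in some $r_j$,}\\-k\,\ell''_a&\text{otherwise.}\end{cases} \tag{4.1}$$

Both $\ell_a$ and $\gamma_a$ depend only on the flows of $a$ and of its partner. Finally, put

$$t_k=\frac{(1+\varepsilon)^k}{50k\Lambda^2}.$$

We call $x$ *stationary* if $\gamma(x)\Delta\ge-\frac14\|\Delta\|_{\ell(x)}$ for every circulation $\Delta$.

**Lemma 4.1.** *If a witness exists, $t\le t_k$, and $x$ is a stationary positive flow, then $t\Phi_k(x)\le7m$.*

**Proof.** Let $x^*$ be a witness and $\Delta=x^*-x$. We bound the nonnegative quantity $\gamma(x)\Delta+\frac14\|\Delta\|_{\ell(x)}$ term by term.

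Fix a constraint $j$, and put $R=r_j(x^*)/r_j(x)$ and $D=d_j(x^*)/d_j(x)$. The terms containing $\ell''$ for the arcs of this constraint sum to

$$t\varphi_j\Bigl[(k+1)(R-1)-k(D-1)+\tfrac14|R-1|+\tfrac14|D-1|\Bigr]
\le t\varphi_j\Bigl[(k+\tfrac54)R-(k-\tfrac14)D\Bigr]-\tfrac12t\varphi_j.$$

We claim that the first term on the right is at most 1. Suppose that it is positive. The witness satisfies $D/R\ge(1+\varepsilon)\rho_j(x)$, so

$$(1+\varepsilon)\rho_j(x)<\frac{k+5/4}{k-1/4}\le1+\frac2k.$$

Now $\varphi_jR=r_j(x^*)\rho_j^{\,k}$ and $r_j(x^*)\le2\Lambda^2$. The term is therefore at most $3kt\cdot2\Lambda^2\cdot e^2(1+\varepsilon)^{-k}\le1$, as claimed.

Next fix an arc $a$, and put $X=x_a^*/x_a$. Its remaining terms sum to

$$\frac{x_a^*-x_a}{\Lambda}+\Bigl(1+\frac1{\Lambda x_a}\Bigr)\Bigl(1-X+\tfrac14|X-1|\Bigr)
\le1+\Bigl(1+\frac1{\Lambda x_a}\Bigr)\frac{5-3X}4.$$

If $X\ge5/3$, this is at most 1. Otherwise we use $1/(\Lambda x_a)\le X$, which bounds it by $1+(1+X)(5-3X)/4\le7/3$.

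Adding all terms gives $0\le m-\frac12t\Phi_k+\frac73m$, and the lemma follows. □

### 4.3. Descent

The next procedure finds a stationary flow. It evaluates lengths and gradients at a reference vector $\bar x$, which is refreshed only when necessary.

```
procedure Descend(k, t, x)
  begin
    θ := κ/(1000 k²);  x̄ := x;
    initialize the data structure with x, ℓ(x̄), γ(x̄), θ;
    while Step changes x do
      for each listed arc a do
        begin
          copy the current flows of a and of its partner into x̄;
          update these arcs with the values ℓ(x̄), γ(x̄)
        end {for}
  end {Descend}.
```

**Lemma 4.2.** *Each step that changes $x$ keeps it positive and decreases $F$ by at least $\kappa\theta/16$. When Descend stops, $x$ is stationary.*

**Proof.** Before each step, the stored values are $\ell(\bar x)$ and $\gamma(\bar x)$, and $\ell_a(\bar x)|x_a-\bar x_a|\le\theta$ for all $a$. Recall that $\ell_a(\bar x)\ge1/\bar x_a$. Hence $x$, and every point $y$ of the segment traversed in the step, satisfy $|y_a/\bar x_a-1|\le2\theta$. In particular, $y>0$.

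From $\bar x$ to $y$, each arc flow and each function $r_j,d_j$ changes by a factor in $[e^{-3\theta},e^{3\theta}]$. So $\ell'_a$ and $\ell''_a$ change by factors in $[e^{-12k\theta},e^{12k\theta}]$, that is, by relative amounts of at most $24k\theta$. By (4.1),

$$|\gamma_a(y)-\gamma_a(\bar x)|\le48k^2\theta\,\ell_a(\bar x)\le\frac\kappa{16}\,\ell_a(\bar x).$$

Integrating along the segment shows that $F$ changes by at most $-\kappa\theta/8+\kappa\theta/16$.

At termination, every circulation satisfies $\gamma(x)\Delta\ge-(\frac18+\frac1{16})\|\Delta\|_{\ell(\bar x)}$. Since $\ell(x)\ge0.97\,\ell(\bar x)$, the flow $x$ is stationary. □

We now increase $t$ and $k$ geometrically. Increasing $k$ in stages keeps $\Phi_k$ polynomially bounded.

```
procedure Pairs(x⁰)
  begin
    x := x⁰;
    for k := 1, 2, 4, 8, ... do
      begin
        t := min{t_k, 1/Φ_k(x)} / 2;
        repeat
          t := min{2t, t_k};
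          Descend(k, t, x);
          if t Φ_k(x) > 7m then return "no witness"
        until t = t_k;
        if t_k > 7mΛ then return x
      end {for}
  end {Pairs}.
```

**Theorem 4.2.** *In $N^{1+o(1)}\varepsilon^{-2}$ operations, Pairs either correctly reports that there is no witness, or returns a flow with $r_j(x)\le d_j(x)$ for all $j$.*

**Proof.** A negative answer is correct by Lemma 4.1. If $x$ is returned, then $r_j\rho_j^{\,k}\le\Phi_k<1/\Lambda\le r_j$, so $\rho_j<1$ for all $j$. It remains to bound the work.

The last value of $k$ is $O(\varepsilon^{-1}\log N)$. Every $t_k$ that occurs is moderate, because $t_1\le1$, $t_k\ge1/(50k\Lambda^2)$ and $t_{2k}=25k\Lambda^2t_k^2$.

The value $\Phi_1(x^0)$ is polynomially bounded. When $k$ is doubled, we have

$$\Phi_{2k}(x)=\sum_j\varphi_j^2/r_j\le\Lambda\,\Phi_k(x)^2\le\Lambda(7m/t_k)^2,$$

where $\varphi_j$ refers to the old exponent. Thus each stage starts with a moderate $t$ and calls *Descend* $O(\log N)$ times. There are $O(\log^2N)$ calls in total.

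At the first call, $F\le1+m(\ln\Lambda+2)$. Between two calls, $F$ increases by at most $7m$ if $k$ stays the same, and by at most 1 if $k$ changes. Hence $F=O(m\log^2N)$ throughout. On the other hand,

$$\psi(y)\ge\frac1{\Lambda y}+\frac y{2\Lambda}-\ln(2\Lambda).$$

It follows that $F\ge-m\ln(2\Lambda)$, that every $x_a$ stays moderate, and that $t\Phi_k$ stays polynomially bounded. Since $\ell''_a\le\Lambda^2t\Phi_k$, the lengths and gradients satisfy the hypotheses of Theorem 4.1.

The total decrease of $F$ over all steps is $O(m\log^2N)$. By Lemma 4.2 there are $O(mk^2\kappa^{-2}\log^2N)$ steps, where $k$ is the last exponent. Theorem 4.1 now gives the bound. □

### 4.4. General side constraints

Any system of linear inequalities can be written as $Px+p\le Qx+q$ with $P,Q,p,q\ge0$.

**Theorem 4.3.** *Consider a network with integer demands and capacities, and side constraints $Px+p\le Qx+q$ with $P,Q,p,q\ge0$. Let $N$ bound the total number of nodes, arcs, side constraints and nonzero coefficients. Suppose that all data are polynomially bounded in absolute value, and let $\varepsilon,\eta\le1$ be moderate.*

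*In $N^{1+o(1)}\varepsilon^{-2}$ operations one can deterministically either conclude that the system is infeasible, or find a flow $x$ that satisfies conservation and capacities exactly, and*

$$Px+p\le(1+\varepsilon)(Qx+q)+\eta.$$

**Proof.** We reduce the problem to Theorem 4.2 in three steps.

(i) *A positive flow.* Replace each arc $a=(v,w)$, of capacity $u_a$, by a new node of demand $u_a$ and two uncapacitated arcs entering it from $v$ and from $w$. Lower the demand of $w$ by $u_a$. The arc from $v$ represents $x_a$.

Compute an integer flow $\hat x$ by the deterministic almost linear algorithm of [2], and stop if none exists. An arc with $\hat x_a=0$ that joins different strong components of the residual graph is zero in every flow. Delete such arcs and their coefficients.

For every other arc with $\hat x_a=0$, form a closed residual walk from $a$ and two paths, taken in a fixed in-tree and a fixed out-tree of its component with a common root. The sum of these walks can be computed in linear time, and it uses each residual arc at most $3m$ times. Sending $1/(6m)$ units along each walk gives a positive flow $x^0$ with moderate components.

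(ii) *Pairs.* For each side of each constraint, add a separate component with two nodes. It has one parallel arc for each term of that side, including the constant term, and one return arc, which carries their sum. Extend $x^0$ by one unit on each parallel arc.

Denote the flows on these arcs by $y_1,y_2,\dots$ and $Y$ for the left side, and by $y'_1,y'_2,\dots$ and $Y'$ for the right side. Replace the constraint by

$$(\text{$i$th left term})\le y_i,\qquad Y\le Y',\qquad y'_i\le(\text{$i$th right term}). \tag{4.2}$$

Subdivide arcs so that each occurrence of a variable has an arc of its own. The size remains $O(N)$. A solution of the original system extends to a polynomially bounded solution of (4.2).

(iii) *A margin.* Put $\varepsilon'=\varepsilon/7$ and $\xi=\eta/(21N)$. For each inequality $\hat r\le\hat d$ in (4.2), define

$$r=\hat r+\xi,\qquad d=(1+\varepsilon')(\hat d+2\xi).$$

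Suppose that the original system is feasible, and let $\tilde x$ be an extended solution. Let $x^*=(1-\zeta)\tilde x+\zeta x^0$, where $\zeta$ is moderate and so small that no $\hat r$ or $\hat d$ changes by more than $\xi/2$. Then $x^*$ has moderate components, and $(1+\varepsilon')r(x^*)\le d(x^*)$. It is thus a witness for accuracy $\varepsilon'$, for a moderate $\Lambda$ determined by the bounds on the data.

Apply *Pairs*. A negative answer shows that the original system is infeasible. Otherwise we obtain $\hat r\le(1+\varepsilon')\hat d+3\xi$ for all the inequalities (4.2). Each side of a constraint has at most $N$ terms, so chaining these inequalities gives

$$Px+p\le(1+\varepsilon')^3(Qx+q)+3N\xi+6\xi+12N\xi\le(1+\varepsilon)(Qx+q)+\eta.\qquad\square$$

## 5. A hyperflow algorithm

We return to problem (P) under Assumption A, with binary tails and no headless hyperarcs. The margin of Section 3 will absorb the relative error in Theorem 4.3. The additive error is removed by labelling.

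### 5.1. Restoring conservation

For $f\ge0$ and $b'\ge0$, the *deficit* of $f$ relative to $b'$ is

$$\sum_v\max\{0,\ b'(v)-(Af)_v\}.$$

The following procedure only decreases components of $f$.

```
procedure Repair(f, b″)
  begin
    while the support of f contains a simple directed cycle do
      subtract the least flow on the cycle from all its hyperarcs;
    order the nodes so that tails precede heads in the support;
    for each node v, in this order, do
      if (Af)_v < 0 then
        decrease hyperarcs with v in their tail until (Af)_v = 0;
    for each node v, in reverse order, do
      decrease hyperarcs entering v until (Af)_v = b″(v)
  end {Repair}.
```

**Lemma 5.1.** *Let $f\ge0$ have deficit at most $D$ relative to $b'\ge0$, and let $0\le b''\le\max\{0,b'-D\}$. In $O(N\log N)$ operations, Repair produces $f'$ with cycle-free support, $0\le f'\le f$ and $Af'=b''$.*

**Proof.** Suppose that $\alpha$ is subtracted along a simple cycle. Each node of the cycle receives $\alpha$ less and, since the multipliers are at least 1, supplies at least $\alpha$ less. The other nodes can only supply less. Hence no component of $Af$ decreases in the first loop.

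To implement this loop, form a digraph on $V\cup E$. It has an arc $(e,h_e)$ of value $f(e)$ for each $e$, and an arc $(v,e)$ of value $\|f\|_1+1$ for each $v\in T_e$. The cycle cancelling procedure of Sleator and Tarjan [20], which does not rely on conservation, makes the arcs of positive value acyclic in $O(N\log N)$ time. The arcs $(v,e)$ never reach zero, since the total amount cancelled is at most $\|f\|_1$.

In the second loop, decreasing $f(e)$ by $\alpha$ lowers the deficit at $v$ by $\mu_v(e)\alpha\ge\alpha$. The only component of $Af$ that falls is the one at the later node $h_e$, and it falls by $\alpha$. So the total deficit does not increase, and the processed nodes remain nonnegative. After this loop, $Af\ge\max\{0,b'-D\}\ge b''$.

In the third loop, the required decrease at $v$ is possible, because the flow entering $v$ is at least $(Af)_v$ and $b''(v)\ge0$. The decrease otherwise affects only earlier nodes, where it raises $Af$. The last two loops take linear time. □

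### 5.2. Flows within a budget

**Theorem 5.1.** *Under Assumption A, let $Z$ and $\varepsilon\le1$ be moderate. In $N^{1+o(1)}\varepsilon^{-2}$ operations one can either conclude that $z^*>Z$, or find $f$ with cycle-free support such that*

$$Af=b,\qquad0\le f\le(1+\varepsilon)u,\qquad cf\le(1+\varepsilon)Z.$$

**Proof.** It suffices to assume $\varepsilon\le1/9$ and to obtain the factor $1+18\varepsilon$. Let $\eta=\min\{\varepsilon/U,\ \varepsilon Z/(mU)\}$, and take $\delta$ from Theorem 3.1.

Build a network on $V\cup\{o\}$ with zero demands and three kinds of arcs:

- the spine arcs, with flows $g$;
- for each $e$ and each $v\in T_e$, an arc from $v$ to $o$, with flow $z(e,v)$;
- for each $v\in V$, an arc from $v$ to $o$, with flow $y(v)$.

Give all arcs the capacity $\lceil4U^2\rceil$, and impose the side constraints

$$(1+\delta)s_g(e,v)\le z(e,v),\qquad b\le y,\qquad f_g\le(1+5\varepsilon)u,\qquad cf_g\le(1+5\varepsilon)Z. \tag{5.1}$$

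Both sides of each constraint have nonnegative coefficients, and the total size is $O(N)$.

If $z^*\le Z$, this system is feasible. To see this, apply Theorem 3.1 to an optimal solution of (P), and set $z=(1+\delta)s_g$ and $y=b$. Conservation at the nodes of $V$ is (3.1), and conservation at $o$ follows. The last two conditions in (5.1) hold by the choice of $\eta$.

Apply Theorem 4.3 with relative error $\delta$ and additive error $\eta'=\min\{\eta,\ \delta/(4NU)\}$. If it reports infeasibility, then $z^*>Z$. Otherwise its solution satisfies

$$s_g\le z+\eta',\qquad y\ge b/(1+\delta)-\eta'.$$

Conservation in the network is exact, so

$$(Af_g)_v=y(v)+\sum_{e:\,v\in T_e}\bigl[z(e,v)-s_g(e,v)\bigr].$$

Hence $f_g$ has deficit at most $N\eta'\le\delta/(4U)$ relative to $b'=b/(1+\delta)$.

Let $b''=b/(1+\delta)^2$. Wherever $b(v)>0$, we have $b'(v)-b''(v)\ge\delta/(4U)$. Lemma 5.1 therefore gives $f'\le f_g$ with $Af'=b''$ and cycle-free support.

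Return $f=(1+\delta)^2f'$. Then $Af=b$. The capacities and the budget are exceeded by a factor of at most

$$(1+\delta)^2\bigl[(1+\delta)(1+5\varepsilon)+\varepsilon\bigr]\le e^{9\varepsilon}\le1+18\varepsilon.\qquad\square$$

### 5.3. Minimizing the cost

**Proof of Theorem 2.1.** We apply Theorem 5.1 with accuracy $\varepsilon_0=\varepsilon/4$. First apply it to the hyperarcs of cost zero, with capacities $u/(1-\varepsilon_0)$ and $Z=1$. If a flow is returned, it has all the required properties.

Otherwise we claim that $z^*\ge Z_0$, where $Z_0=\varepsilon_0/U^2$. By Lemma 2.1, a hypertree flow of positive cost has cost at least $1/U^2$. If $z^*<Z_0$, such flows have total weight less than $\varepsilon_0$ in the decomposition of an optimal solution. The remaining flows, with normalized weights, then give a feasible solution of the first instance, a contradiction.

Now consider the budgets $Z_i=Z_0(1+\varepsilon_0)^i$, up to the first one that is at least $mU^2$. If the largest budget is rejected, then (P) is infeasible. Otherwise, bisection finds in $O(\log N)$ calls an index $i$ for which a flow is returned, and such that either $i=0$ or $Z_{i-1}$ is rejected. In both cases $Z_i\le(1+\varepsilon_0)z^*$. The flow found therefore costs at most $(1+\varepsilon_0)^2z^*\le(1+\varepsilon)z^*$. □

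## 6. Special cases

### 6.1. Shared resources and generalized flows

**Corollary 6.1.** *Theorem 2.1 remains true if (P) has additional constraints $\sum_eR_{ie}f(e)\le\beta_i$, where $R\ge0$ and the $\beta_i$ and the nonzero $R_{ie}$ lie in $[1/U,U]$. These constraints are met within a factor $1+\varepsilon$, and $N$ includes their size.*

**Proof.** For each $i$, add a node of demand zero, supplied by a tailless hyperarc of cost zero and capacity $U\beta_i$. Put this node in the tail of every $e$ with $R_{ie}>0$, with multiplier $UR_{ie}\ge1$. Assumption A holds with $U^2$ in place of $U$. □

For example, consider $k$ commodities on a connected digraph with $m$ arcs and shared capacities. Each commodity has its own loss factors, nonnegative costs, nonnegative demands, and sources of limited supply, which are modelled by tailless hyperarcs. For moderate data, Corollary 6.1 applied to $k$ copies of the graph gives a minimum cost approximation scheme with $(km)^{1+o(1)}\varepsilon^{-2}$ operations. The case $k=1$ is the lossy generalized flow problem. For lossless multicommodity flows, and for explicit packing programs, the specialized algorithms of [5] and [1] have the better dependence $\varepsilon^{-1}$.

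### 6.2. Gainfree hypergraphs

A hypergraph is gainfree if the product of the multipliers along every directed cycle is at least 1. In that case, let $\pi(v)$ be the least such product over the directed paths ending at $v$, the empty path included. Delete the headless hyperarcs, multiply row $v$ by $\pi(v)$, and use the variables $\pi(h_e)f(e)$. The multipliers become $\mu_v(e)\pi(v)/\pi(h_e)\ge1$.

Theorem 2.1 thus applies to a gainfree hypergraph whenever such a scaling is given and is moderate, the other conditions of Assumption A being unchanged. It does not cover all gainfree hypergraphs, since long paths with multipliers below 1 may require exponentially small factors.

### 6.3. Arbitrary multipliers, demands and costs

For the unrestricted problem of [3] we obtain a weaker conclusion, in which conservation holds up to a small fraction of the flow through each node. Absolute values below are taken entrywise.

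**Corollary 6.2.** *Let (P) have arbitrary positive multipliers, and demands and costs of any sign, with all data polynomially bounded in absolute value. Let $\varepsilon,\eta\le1$ be moderate. If (P) is feasible, then $N^{1+o(1)}\varepsilon^{-2}$ operations suffice to find $0\le f\le u$ with*

$$|Af-b|\le\varepsilon\bigl(|A|f+|b|\bigr)+\eta,\qquad cf\le z^*+\varepsilon\bigl(|c|f+|z^*|\bigr)+3\eta.$$

**Proof.** Write $f(e)=u(e)x_e$, where $x_e$ is the flow on a loop of capacity 1. Treat $Af\le b$, $Af\ge b$ and $cf\le Z$ as side constraints in Theorem 4.3. A rejected value of $Z$ is less than $z^*$. Bisection therefore finds, in $O(\log N)$ calls, an accepted value $Z\le z^*+\eta$. The flow returned for this value satisfies both bounds. □

**Remarks.** The polynomial dependence on $1/\varepsilon$ in Theorem 2.1 is unlikely to be removable by network techniques. By Corollary 6.1, cycle-free lossy hypergraphs already express packing linear programs. Kyng, Wang and Zhang [18] show that solving these to high accuracy is as hard as solving general linear equations, for which the known bounds on sparse inputs are quadratic [16].

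Constraints that tie the flows of two arcs were used by Itai [13] to show that, for exact solutions, such networks express all linear programs. The partitioning methods for networks with side constraints [19], which [3] extends to hypergraphs, need a working matrix whose order grows with the number of those constraints. Theorem 4.3 shows that relative accuracy can be reached without any such matrix. The $N^{o(1)}$ factor inherited from [6] is large, and we make no claim of practical superiority over the hypergraph simplex method tested in [3,4].

## References

[1] Z. Allen-Zhu and L. Orecchia, Nearly linear-time packing and covering LP solvers, *Mathematical Programming* 175 (2019) 307–353.

[2] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, in: *Proceedings of FOCS* (2023).

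[3] R. Cambini, G. Gallo and M.G. Scutellà, Flows on hypergraphs, *Mathematical Programming* 78 (1997) 195–217.

[4] G. Gallo, F. Licheri and M.G. Scutellà, The hypergraph simplex approach: Some experimental results, *Ricerca Operativa* 78 (1996) 21–54.

[5] L. Chen, A. Graur and A. Sidford, Accelerated approximate optimization of multi-commodity flows on directed graphs, in: *Proceedings of STOC* (2025).

[6] L. Chen, R. Kyng, Y.P. Liu, S. Meierhans and M. Probst Gutenberg, Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow, in: *Proceedings of STOC* (2024); arXiv:2311.18295.

[7] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: *Proceedings of FOCS* (2022); arXiv:2203.00671.

[8] M.B. Cohen, Y.T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, in: *Proceedings of STOC* (2019).

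[9] S.I. Daitch and D.A. Spielman, Faster approximate lossy generalized flow via interior point algorithms, in: *Proceedings of STOC* (2008).

[10] J. Esparza, S. Kiefer and M. Luttenberger, Newtonian program analysis, *Journal of the ACM* 57 (2010), Article 33.

[11] G. Gallo, G. Longo, S. Nguyen and S. Pallottino, Directed hypergraphs and applications, *Discrete Applied Mathematics* 42 (1993) 177–201.

[12] N. Garg and J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, *SIAM Journal on Computing* 37 (2007) 630–652.

[13] A. Itai, Two-commodity flow, *Journal of the ACM* 25 (1978) 596–611.

[14] R.G. Jeroslow, R.K. Martin, R.L. Rardin and J. Wang, Gainfree Leontief substitution flow problems, *Mathematical Programming* 57 (1992) 375–414.

[15] S. Jiang, M. Kapralov, L. Li and A. Sidford, Generalized flow in nearly-linear time on moderately dense graphs, in: *Proceedings of FOCS* (2025).

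[16] J.A. Kelner, Solving linear systems in $\tilde O(mn\log(\kappa/\epsilon))$ bit operations, arXiv:2609.38101 (2026).

[17] D.E. Knuth, A generalization of Dijkstra's algorithm, *Information Processing Letters* 6 (1977) 1–5.

[18] R. Kyng, D. Wang and P. Zhang, Packing LPs are hard to solve accurately, assuming linear equations are hard, in: *Proceedings of SODA* (2020).

[19] J.L. Kennington and R.V. Helgason, *Algorithms for Network Programming* (Wiley, New York, 1980).

[20] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, *Journal of Computer and System Sciences* 26 (1983) 362–391.

[21] N.E. Young, Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs, arXiv:1407.3015 (2014).

[22] Solving linear programs in truly matrix multiplication time, preprint, arXiv:2612.24403 (2026).
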